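# Sample Complexity of Lipschitz MDPs on Manifolds: A Phase Transition and the Role of Global Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In Markov decision processes (MDPs) whose transitions are Lipschitz in total variation, known sample complexity bounds see the state space through its dimension and its covering numbers. We show that dimension and size do not determine the minimax rate, and we identify a quantity that does. For every compact metric state space, we prove lower and upper bounds that match up to logarithmic factors under a generative model. They are governed by packing numbers of the states that are far from *two* anchor points at once.

On a closed $d$-dimensional manifold, with Hölder exponent $\alpha$, Lipschitz constant $L_{\mathcal P}$, $A\ge3$ actions and effective horizon $H$, the complexity is $\tilde\Theta(AH^k\epsilon^{-d/\alpha-2})$. The exponent $k$ jumps from $d/\alpha+2$ to $2d/\alpha+3$ as $L_{\mathcal P}\operatorname{diam}^\alpha$ crosses one. At the threshold the rate lies strictly in between and depends on global geometry: for $d=2$ and $\alpha=1$, the exponent is $5$ on the square flat torus and $6$ on the hexagonal one. The same rates hold for learning from trajectories under bounded distribution mismatch. This determines how far the bound of Xu et al. (2023) for neural policy mirror descent can be improved.

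## 1 Introduction

The manifold hypothesis is a common explanation for the success of reinforcement learning (RL) with high-dimensional observations. Xu et al. (2023) made it quantitative for neural policy mirror descent (NPMD). Their state space is a $d$-dimensional manifold $\mathcal S$ with geodesic distance $d_{\mathcal S}$, and their transition kernel satisfies

$$d_{\rm TV}\big(\mathcal P(\cdot|s,a),\mathcal P(\cdot|s',a)\big)\le L_{\mathcal P}\,d_{\mathcal S}^\alpha(s,s').\tag{1}$$

With $H=1/(1-\gamma)$, they bound the number of samples needed for an $\epsilon$-optimal policy by

$$\tilde O\big(\kappa^{2d/\alpha+5}\,C_\nu^{d/(2\alpha)+1}\,A^{d/(2\alpha)+2}\,H^{4d/\alpha+10}\,\epsilon^{-d/\alpha-2}\big),\tag{2}$$

where $\kappa$ and $C_\nu$ are mismatch and concentrability coefficients. They leave the tightness of (2) open.

A natural guess for the optimal rate comes from discretization. Resolving (1) to accuracy $\epsilon/H^2$ takes $(H^2/\epsilon)^{d/\alpha}$ cells, and the tabular theory charges $AH^3/\epsilon^2$ samples per cell. This guess ignores a conflict. Hard tabular instances keep good and bad states apart for about $H$ steps, whereas (1) forces the transitions from any two states to overlap unless the states are far apart. How many states can take part in a hard instance is therefore a question about the global shape of $\mathcal S$. The relevant parameter is

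$$\lambda=L_{\mathcal P}\operatorname{diam}(\mathcal S)^\alpha .$$

| Reference | Setting | Samples |
|---|---|---|
| Shah and Xie (2018) | $\alpha=1$, lower bound | $\tilde\Omega(\epsilon^{-d-2})$ |
| Zhao and Lai (2023) | $\alpha=1$, minorized behavior chain | $\tilde O(H^{d+2}\epsilon^{-d-2})$ |
| Xu et al. (2023) | NPMD | $\tilde O(A^{d/(2\alpha)+2}H^{4d/\alpha+10}\epsilon^{-d/\alpha-2})$ |
| This paper | $\lambda<1$ | $\tilde\Theta(AH^{d/\alpha+2}\epsilon^{-d/\alpha-2})$ |
| This paper | $\lambda=1$ | $\tilde\Theta(AH^{2d/\alpha+3-\chi}\epsilon^{-d/\alpha-2})$ |
| This paper | $\lambda>1$ | $\tilde\Theta(AH^{2d/\alpha+3}\epsilon^{-d/\alpha-2})$ |

*Table 1: Earlier bounds and ours, with coverage coefficients omitted. The first two rows concern estimation of $Q^\star$. The geometric exponent $\chi$ is introduced in Definition 2.*

Our contributions are the following.

1. We characterize the minimax sample complexity on **every compact metric space**, under a generative model, by an explicit three-point packing quantity (Theorems 1 and 2).
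2. We give an upper bound in the trajectory model of Xu et al. (2023) that is linear in $A$ and $\kappa$ and needs no concentrability (Theorem 3).
3. We prove a **phase transition** at $\lambda=1$ (Theorem 4) and compute the critical rate for spheres, real projective spaces and all flat tori (Proposition 1). In every even dimension, there are two flat tori whose sample complexities differ by a factor $H^{d/2}$, although they are diffeomorphic, locally isometric and of equal diameter.

### 1.1 Related Work

**Lipschitz MDPs.** The exponent of $\epsilon$ is familiar from contextual bandits (Slivkins, 2014) and their RL analogues (Shah and Xie, 2018; Sinclair et al., 2023). Modi et al. (2018) place hard tabular instances on a packing of a context space. That is not possible here, because (1) also constrains movement between the packing points. Maran et al. (2024) and Belomestny (2026) prove horizon lower bounds under the weaker Wasserstein condition, with instances that are not total-variation Lipschitz. To our knowledge, neither the characterization nor the critical rates have appeared before.

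**Tabular MDPs.** The rate $H^3/\epsilon^2$ per state-action pair, and the total variance argument behind it, are due to Azar et al. (2013); see Zurek and Chen (2026) for the sharpest form. Fast mixing or a small value span replaces one factor of $H$ (Wang et al., 2023; Zurek and Chen, 2024). That $\lambda<1$ bounds the span is a classical Dobrushin-type observation. Our analysis must also locate the states that an optimal policy can visit often when the span is large.

**Pessimistic estimation.** We borrow the leave-one-out argument of Agarwal et al. (2020), which Li et al. (2024) applied to pessimistic value iteration. Zurek et al. (2025) use a clipped pessimistic operator that adapts to the span. Confidence bounds built from batch means come from Cassel et al. (2024) and Cassel and Rosenberg (2026), the latter through the inequality of Feige (2006). Our truncation is the dual form of a total-variation robust expectation (Iyengar, 2005).

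### 1.2 Notation

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $a_+=a\vee0$. For a measure $\mu$, both $\mu(f)$ and $f(\mu)$ denote $\int f\,d\mu$. We often use $|\mu(f)-\mu'(f)|\le d_{\rm TV}(\mu,\mu')(\sup f-\inf f)$. The packing number $\mathcal N(R,h)$ is the largest size of a subset of $R$ with pairwise distances at least $h$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.3 Roadmap

Section 2 sets up the problem and defines the complexity measure. Section 3 describes the algorithms, Section 4 states the results, and Section 5 discusses them. All proofs are in the appendices.

## 2 Background

### 2.1 Lipschitz Markov Decision Process

Let $(\mathcal S,\mathsf d)$ be a compact metric space of diameter $\lambda_0\in(0,1]$. The actions are $\{0,\dots,A-1\}$ with $A\ge3$, the rewards $r(s,a)\in[0,1]$ are deterministic, and $\gamma\in[1/2,1)$. Value functions $V^\pi,V^\star,Q^\star$ are defined as usual.

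The visitation distribution $\nu^\pi_\rho$ is $1-\gamma$ times the discounted sum of the state distributions under $\pi$, started from $\rho$. Its state-action version is $\bar\nu^\pi_\rho$.

**Assumption 1 (Lipschitz MDP).** For some $\ell\ge1$ and all $s,s',a$,
$$d_{\rm TV}\big(\mathcal P(\cdot|s,a),\mathcal P(\cdot|s',a)\big)\le\mathsf d(s,s'),\qquad|r(s,a)-r(s',a)|\le\ell\,\mathsf d(s,s').$$

Condition (1) is the case $\mathsf d=1\wedge L_{\mathcal P}d_{\mathcal S}^\alpha$. Bounded Hölder costs become such rewards after an affine change, which rescales $\epsilon$ by a constant. Since $Q^\star$ is continuous, there is a deterministic Borel optimal policy $\pi^\star$.

**Assumption 2 (Mismatch).** The initial distribution $\rho$ has full support, and $\nu_\rho^{\pi^\star}\le\kappa\rho$.

A *generative model* returns the reward and a next state at any chosen pair $(s,a)$. In the *trajectory model*, the learner can only act at its current state or restart from $\rho$. In both models the learner knows $(\mathcal S,\mathsf d)$, and each transition counts as one sample.

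Let $N_{\rm gen}(\epsilon)$ and $N_{\rm traj}(\epsilon)$ be the minimax numbers of samples needed to output a stationary policy $\hat\pi$ with $V^\star(\rho)-V^{\hat\pi}(\rho)\le\epsilon$ with probability $3/4$. For $N_{\rm traj}$ we also impose Assumption 2, with a fixed $\kappa\ge4$. By Markov's inequality, our lower bounds apply as well to expected error and expected sample size, the criterion in (2).

### 2.2 Far Regions

The *overlap* of two states is $\mathsf o(s,s')=1-\mathsf d(s,s')$. Under a common action, their transition distributions share at least this much mass.

**Definition 1 (Far regions).** For $x,y\in\mathcal S$ and $p,q\in(0,1]$, let
$$R_{x,y}(p,q)=\{s:\mathsf o(s,x)\le p,\ \mathsf o(s,y)\le q\},\qquad\beta(x,y)=\mathsf o(x,y)\vee(1-\gamma).$$
The tuple $(x,y,p,q)$ is *admissible* if $pq\ge\beta(x,y)$. With suprema over admissible tuples, define
$$\Phi(\eta)=\sup\frac{\mathcal N(R_{x,y}(p,q),\eta pq)}{pq},\qquad\Phi^+(\eta)=\sup\frac{\mathcal N(R_{x,y}(p,q),\eta pq)}{\beta(x,y)}\ \ge\ \Phi(\eta).$$

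To see why the product $pq$ appears, think of $x$ as the worst state and $y$ as the best. From a state with overlaps $p$ and $q$, every action falls to the bad states with probability about $p$. The action that is optimal at $y$ reaches the good states with probability about $q$. Another action can compete with it by waiting for $1/p$ steps while reaching the good states at rate $pq$. Such an action can matter on the time scale $H$ even when $p=q=H^{-1/2}$.

## 3 Multiscale Pessimistic Value Iteration

Given an accuracy $\epsilon$ and a failure probability $\delta$, set $\Lambda=\ell+\log(1+H)$. Let $\eta$ be the largest power of two below $c_0\epsilon/(H\Lambda)$, where $c_0$ is a small absolute constant. Set
$$J=\lceil\log_2(H/\eta)\rceil,\qquad\mathcal T=\{2^{-k},\,1-2^{-k}:0\le k\le J\}.$$

For each *scale* $h\in\{2^{-1},\dots,2^{-J}\}$, take a maximal $h$-separated set of *centers* and its Voronoi partition. Every point is within $h$ of the center of its cell. Let $\mathcal U$ be the collection of all cells, with cells of different scales treated as distinct, and set
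$$K=\big\lceil13\log\big(8J|\mathcal U|A(1+H/\eta)^{2J+3}/\delta\big)\big\rceil .$$

### 3.1 Value Update

A *test* is a pair $i=(U,a)$ of a cell and an action. Its data are $K$ groups of transitions from states of $U$ under action $a$, of sizes $n_{i1},\dots,n_{iK}\ge0$. Let $r_i$ be any one of its observed rewards, or $0$ if there is none.

For $f\ge0$, bounded $V$ and $\tau\in\mathcal T$, define
$$\mathsf m_i(f)=\min_{k\le K}\frac1{n_{ik}+1}\sum_{s'\in\text{group }k}f(s'),\qquad\mathsf L_{i,\tau}(V)=\inf V+\sup_{u\ge0}\Big\{\mathsf m_i\big((V-\inf V)\wedge u\big)-\tau u\Big\},$$
where the sum runs over observed next states.

The estimate $\hat q_{i,\tau}(V)=(r_i-\ell\tau)_++\gamma\mathsf L_{i,\tau}(V)$ is used on the region $D_{i,\tau}=\{s:\mathsf d(s,s')\le\tau\text{ for all }s'\in U\}$. The update is
$$\hat TV(s)=\max\{\hat q_{i,\tau}(V):s\in D_{i,\tau}\}.$$
Radii $\tau$ close to one let a test inform the far side of the state space. This is how the estimate inherits the geometric constraints on $V^\star$.

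**Lemma 1.** *Each $\hat q_{i,\tau}$ is $\gamma$-Lipschitz in the supremum norm. The operator $\hat T$ has a unique fixed point $\hat V$, which takes finitely many values in $[0,H]$.*

The output policy $\hat\pi$ plays, at each state, the action of a test that attains the maximum in $\hat T\hat V$.

### 3.2 Sampling

Fix anchors $x,y$. A cell is *active* if, for some powers of two $p,q$ with $(x,y,p,q)$ admissible, it has scale $\eta pq$ and its center lies in $R_{x,y}(p,q)$.

**Lemma 2.** *Every state $s$ lies in an active cell $U(s)$ whose scale satisfies*
$$h(s)\le\eta\wedge16\eta\big(\beta(x,y)\vee\mathsf o(s,x)\mathsf o(s,y)\big).$$
*There are at most $J^2\beta(x,y)\Phi^+(\eta)$ active cells. The sum of their inverse scales is at most $J^2\Phi(\eta)/\eta$.*

**Algorithm 1 (generative model).** Start from $\hat V=0$ and repeat the following $J$ times.

1. Let $x$ minimize and $y$ maximize the current $\hat V$.
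2. For each active cell, of scale $h$, and each action, draw $K$ groups of $\lceil K/(\eta h)\rceil$ transitions at the center.
3. Compute $\hat V$ and $\hat\pi$ from these fresh samples only.

**Algorithm 2 (trajectory model).** Let $n=\lceil\kappa AK^2J^2\Phi^+(\eta)/\eta^2\rceil$.

1. For each scale and each $k\le K$, draw $n$ fresh transitions, each with $s\sim\rho$ and a uniform action.
2. Assign them to group $k$ of the corresponding tests of that scale.
3. Compute $\hat V$ and $\hat\pi$.

## 4 Main Results

In Theorems 2 and 3, $\tilde O$ hides a polynomial in $J$ and $K$.

### 4.1 Lower Bound

**Theorem 1 (Lower bound).** *For every $\eta\in(0,1/2]$, there is a finite family of MDPs satisfying Assumption 1 with $\ell=1$ that has the following properties.*

*(a) The members share a known reward and a known full-support $\rho$, and $\nu^\pi_\rho\le4\rho$ for every policy.*

*(b) For any algorithm making at most $cA\Phi(\eta)/\eta^2$ calls to a generative model, there is a member on which, with probability at least $2/7$,*
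$$V^\star(\rho)-V^{\hat\pi}(\rho)\ge c\lambda_0\eta H.$$

The proof is in Appendix A. Since $\rho$ is known, the bound also holds in the trajectory model.

### 4.2 Upper Bounds

**Theorem 2 (Generative model).** *Suppose Assumption 1 holds and $\epsilon\le1$. Algorithm 1 uses $\tilde O(A\Phi(\eta)/\eta^2)$ samples, and $\|V^\star-V^{\hat\pi}\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

**Theorem 3 (Trajectory model).** *Suppose Assumptions 1 and 2 hold and $\epsilon\le H$. Algorithm 2 uses $\tilde O(\kappa A\Phi^+(\eta)/\eta^2)$ samples, and $V^\star(\rho)-V^{\hat\pi}(\rho)\le\epsilon$ with probability at least $1-\delta$.*

The proofs are in Appendix C. For fixed $\ell$ and $\lambda_0$, Theorems 1 and 2 show that on every compact metric space
$$N_{\rm gen}(\epsilon)\ \approx\ A\,(H/\epsilon)^2\,\Phi(\epsilon/H),$$
up to logarithmic factors inside and outside $\Phi$. For the discrete metric on $m\ge2$ points we have $\Phi\asymp mH$, which recovers the tabular rate.

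### 4.3 Sample Complexity on Manifolds

Now let $\mathcal S$ be a compact connected $d$-dimensional Riemannian manifold without boundary, and let $\mathsf d=1\wedge L_{\mathcal P}d_{\mathcal S}^\alpha$. Write $\mathsf o_\circ=1-d_{\mathcal S}/\operatorname{diam}(\mathcal S)$.

**Definition 2 (Antipodal profile).** For $t\in(0,1]$, let $v(t)$ be the supremum of
$$\operatorname{vol}\{s:\mathsf o_\circ(s,x)\le p,\ \mathsf o_\circ(s,y)\le q\}$$
over $p,q\le1$ with $pq=t$ and over $x,y$ with $\mathsf o_\circ(x,y)\le t$. The manifold has *antipodal exponent* $\chi$ if $v(t)\asymp t^\chi$.

**Theorem 4 (Phase transition).** *Let $\epsilon/H$ be smaller than a constant. Then*
$$N_{\rm traj}(\epsilon)=\tilde\Theta\big(A\,F\,(H/\epsilon)^{d/\alpha+2}\big),$$
*where $F$ is as follows.*

*(a) For fixed $\lambda<1$, $F=1$.*

*(b) For fixed $\lambda>1$, $F=H^{d/\alpha+1}$.*

*(c) If $\mathcal S$ has antipodal exponent $\chi$, then uniformly over $\lambda\in[1/2,1]$,*
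$$F=\Big(H\wedge\frac1{1-\lambda}\Big)^{d/\alpha+1-\chi}.$$

*When also $\epsilon\le1$, the same holds for $N_{\rm gen}$. The hidden factors are polylogarithmic in $AH/\epsilon$. They depend on $\mathcal S,\alpha,\ell,\kappa$, and in (a) and (b) on $\lambda$.*

In (c), a one-sided bound on $v$ gives the corresponding one-sided bound on the complexity. Part (c) also shows that $\chi$ matters away from the exact threshold, since it sets the rate at which the complexity grows as $\lambda\uparrow1$.

**Proposition 1 (Antipodal exponents).**

*(a) Every such manifold satisfies $t^d\lesssim v(t)\lesssim t^{1/2}$.*

*(b) The round sphere has $\chi=d$. Real projective space with $d\ge2$ has $\chi=1$.*

*(c) A flat torus has $\chi=d/2$ if it contains three points whose pairwise distances all equal the diameter. Otherwise it has $\chi=d$.*

Both results are proved in Appendix D. By Proposition 1(a), the critical rate on every closed manifold is polynomially separated from both off-critical rates.

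In the cubic torus $\mathbb R^d/\mathbb Z^d$ each point has a unique farthest point, so $\chi=d$. In the hexagonal torus $\mathbb C/(\mathbb Z+e^{i\pi/3}\mathbb Z)$, the point $w=(1+e^{i\pi/3})/3$ is farthest from $0$, and $3w\equiv0$. Thus $0,w,-w$ are pairwise diametral, and a product of $d/2$ hexagonal tori has $\chi=d/2$.

**Corollary 1.** *For $d=2$ and $\alpha=1$, the sample complexity is $\tilde\Theta(AH^k\epsilon^{-4})$ with $k$ as follows.*

| Case | $k$ |
|---|---|
| $\lambda<1$, any closed surface | 4 |
| $\lambda=1$, sphere or square torus | 5 |
| $\lambda=1$, projective plane or hexagonal torus | 6 |
| $\lambda>1$, any closed surface | 7 |

## 5 Conclusion and Discussion

The sample complexity of a Lipschitz MDP is governed by the states that are far from a pair of anchors. On manifolds, this produces a phase transition with a critical rate that depends on global geometry.

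**How far (2) can be improved.** The exponent of $\epsilon$ is optimal. The dependence on $A$ can be made linear and no smaller, $\kappa$ is needed at most linearly, and $C_\nu$ is not needed. The horizon exponent $4d/\alpha+10$ can be reduced to the values in Table 1 and no further.

**Concentrability.** The assumption behind $C_\nu$ does not exclude our instances. Since $(1-\gamma)\rho\le\nu^\pi_\rho\le4\rho$, they have $C_\nu\le4H$ along any sequence of policies. The lower bounds in Theorem 4(a) and (b) use only Case 1 of Appendix A, where $C_\nu\le4$.

**Neural algorithms.** The lower bounds apply to NPMD. Our upper bounds use different algorithms, which know the metric. We do not show that NPMD attains these rates, so the conjecture of Xu et al. (2023) on removing $A^{d/(2\alpha)+1}$ is confirmed only for the minimax complexity.

**Remaining gaps.** The lower bound needs three actions. On irregular spaces $\Phi^+$ may exceed $\Phi$, and then $N_{\rm traj}$ is only bracketed. We also do not determine its dependence on a growing $\kappa$.

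## Appendix A. Proof of Theorem 1

Choose an admissible tuple attaining at least half of $\Phi(\eta)$. By symmetry, assume $q\le p$. Set $t=pq$ and $\Delta=\eta t/2\le t/4$, and note that $1-\gamma\le t$.

Let $Z=\{z_1,\dots,z_m\}$ be a largest $2\Delta$-separated subset of $R_{x,y}(p,q)$, and let $\mu$ be uniform on $Z$. Let $\rho_0$ be any distribution of full support. For $\sigma\in\{1,\dots,A-1\}^m$, define
$$b(s,a)=\sum_{j}\mathbf 1\{a=\sigma_j\}\big(\Delta-\mathsf d(s,z_j)\big)_+,\qquad\operatorname{score}(\pi)=\frac1m\sum_j\pi(\sigma_j|z_j).$$
The summands have disjoint supports, so $b(\cdot,a)$ is 1-Lipschitz. We will use the performance difference identity, valid for any initial distribution $\rho'$:
$$V^\star(\rho')-V^\pi(\rho')=H\,\mathbb E_{\bar\nu^\pi_{\rho'}}\big[V^\star(s)-Q^\star(s,a)\big].\tag{3}$$

### A.1 Supporting Lemmas

**Lemma 3.** *Let $f$ be 1-Lipschitz with $f\ge1$ on $Z$. Let $u\ge\Delta$ and $\phi=f\wedge(1-u)$. Then $\phi(s)=1-u$ whenever $b(s,a)>0$, and*
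$$|\phi(s)-\phi(s')|+|b(s,a)-b(s',a)|\le\mathsf d(s,s').$$

*Proof.* If $b(s,a)>0$, then $f(s)\ge1-\Delta+b(s,a)\ge1-u+b(s,a)$. This gives the first claim.

The inequality is clear if $\phi(s)=\phi(s')$ or if both values of $b$ vanish. Otherwise, up to symmetry, $b(s,a)>0$ and $\phi(s')<1-u$. Then $b(s',a)=0$, and the left side equals $1-u+b(s,a)-f(s')\le f(s)-f(s')$. ∎

**Lemma 4.** *Suppose $\mathcal P(\cdot|s,a)$ depends on $\sigma$ only through the value $b(s,a)$. Suppose also that $\mathrm{KL}(\mathcal P^0(\cdot|s,a)\,\|\,\mathcal P(\cdot|s,a))\le6\Delta^2/t$, where $\mathcal P^0$ is the kernel with $b=0$. If an algorithm makes $N\le cAmt/\Delta^2$ queries, then for some $\sigma$ its output has score at most $7/8$ with probability at least $2/7$.*

*Proof.* Let $N_j$ count the queries at distance less than $\Delta$ from $z_j$, and let $n_0=16N/m$. Fix $j$ and the other coordinates of $\sigma$. Stop the algorithm just before $N_j$ would exceed $n_0$, and let $N_{j,a}$ count those of the stopped run's queries near $z_j$ that use action $a$.

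Let $\mathbb E_0$ refer to the MDP with the $j$-th summand of $b$ removed, and put $Y_a=\hat\pi(a|z_j)\mathbf 1\{N_j\le n_0\}$. The chain rule for KL divergence and Pinsker's inequality give
$$\mathbb E_\sigma Y_{\sigma_j}\le\mathbb E_0Y_{\sigma_j}+\sqrt{3\Delta^2\,\mathbb E_0N_{j,\sigma_j}/t}.$$
Averaged over $\sigma_j$, the right side is at most
$$\frac1{A-1}+\sqrt{\frac{3\Delta^2n_0}{t(A-1)}}\le\frac12+\frac1{16}.$$
At most $m/16$ indices have $N_j>n_0$. Hence the expected score under a uniform $\sigma$ is at most $5/8$, and Markov's inequality finishes the proof. ∎

We have $Amt/\Delta^2\ge2A\Phi(\eta)/\eta^2$. It therefore suffices to construct MDPs that satisfy part (a) of the theorem and the hypothesis of Lemma 4, and in which a score of at most $7/8$ forces a loss of $c\lambda_0\eta H$.

### A.2 Case 1: $p>2^{-11}$

Let $\bar q=q\wedge\frac12$, so that $t/2\le\bar q\le2^{11}t$.

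- If $q\le1/2$, put $x_0=y$.
- Otherwise, let $x_0$ be the member of a diametral pair with the larger average distance to $Z$.

In both cases $\mu(\mathsf d(\cdot,x_0))\ge\lambda_0/2$. Define
$$\phi=(\bar q+\mathsf d(\cdot,x_0))\wedge(1-\bar q),\qquad r(s,a)=\mathsf d(s,x_0),$$
$$\mathcal P(\cdot|s,a)=(\phi+b)\,\mu+(1-\phi-b)\,\delta_{x_0},\qquad\rho=\tfrac13(\mu+\delta_{x_0}+\rho_0).$$

**Validity.** Assumption 1 follows from Lemma 3 when $q\le1/2$, and from $\phi\equiv1/2$ otherwise. Every transition distribution is at most $3\rho$, so $\nu^\pi_\rho\le3\rho$. By data processing and $\mathrm{KL}\le\chi^2$, the divergence in Lemma 4 is at most $\Delta^2/(\bar q-\Delta)+2\Delta^2\le6\Delta^2/t$.

**Value gap.** Let $G=V^\star(\mu)-V^\star(x_0)$ and $\phi^\star(s)=\phi(s)+b(s,\pi^\star(s))$. The Bellman equation gives
$$G=\mu(\mathsf d(\cdot,x_0))+\gamma\big(\mu(\phi^\star)-\phi^\star(x_0)\big)G.$$
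The bracket lies in $[1-2\bar q-\Delta,1]$, so $G\ge c\lambda_0/t$. At $z_j$, every action other than $\sigma_j$ has $V^\star-Q^\star=\gamma\Delta G$.

**Visitation.** For any $\pi$, write $\nu^\pi_\rho=\frac{1-\gamma}3\rho_0+\omega\mu+\omega'\delta_{x_0}$. We have $\phi\ge\bar q$ everywhere and $\phi=1-\bar q$ on $Z$. Hence
$$\omega\ge\tfrac{1-\gamma}3+\gamma\bar q+\gamma(1-2\bar q)\omega,$$
which gives $\omega\ge1/3$. By (3), a score of at most $7/8$ forces a loss of at least $H\gamma\Delta G/24\ge c\lambda_0\eta H$.

In the same way, $\omega'\ge\frac{1-\gamma}3+\gamma\bar q/2+\gamma(1-2\bar q)\omega'$ gives $\omega'\ge1/4$. So any two visitation distributions are within a factor $4$ of each other, as claimed in Section 5.

### A.3 Case 2: $p\le2^{-11}$

Let $\theta=48t\le p$, and define
$$\psi=(\mathsf o(\cdot,y)-\theta)_+,\qquad\phi=\big(p+\mathsf d(\cdot,\{x,y\})\big)\wedge(1-p).$$
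Then:

- $\psi(x)=0$, $\psi(y)=1-\theta$, and $\psi\le q$ on $Z$;
- $\phi(x)=\phi(y)=p$, and $\phi=1-p$ on $Z$;
- $b$ vanishes at $x$ and $y$.

Action $0$ has reward $\psi(s)$, and the other actions have reward $0$. The transitions are
$$\mathcal P(\cdot|s,0)=\psi\,\delta_y+(1-\psi)\,\delta_x,$$
$$\mathcal P(\cdot|s,a)=(1-\phi-b)\,\delta_x+(\theta\phi+b)\,\delta_y+(1-\theta)\phi\,\mu\qquad(a\ne0).$$
Take $\rho=\frac14(\delta_x+\delta_y+\mu+\rho_0)$.

**Validity.** Lemma 3 gives Assumption 1. Every transition distribution is at most $4\rho$. The divergence in Lemma 4 is at most $\Delta^2/(p-\Delta)+\Delta^2/(\theta(1-p))\le6\Delta^2/t$.

**Flow equations.** Start a policy $\pi$ at $x$, and let $\nu,\bar\nu$ be its visitation distributions. The chain stays in $\{x,y\}\cup Z$, and $\nu$ is uniform on $Z$. Put
$$\omega=\nu(Z),\quad\omega_0=\bar\nu(Z\times\{0\}),\quad g=(1-\gamma)V^\pi(x)=\bar\nu(\psi\mathbf 1_{a=0}),\quad f=\bar\nu(\phi\mathbf 1_{a\ne0}).$$
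The flows into $Z$ and $y$ satisfy
$$\omega=\gamma(1-\theta)f,\qquad\nu(y)=\gamma\big(g+\theta f+\bar\nu(b)\big).\tag{4}$$

Since $\omega\le f\le p+\omega-\omega_0$, we get $\omega_0\le p$. Therefore $g\le(1-\theta)\nu(y)+t$. Also, (4) and $\bar\nu(b)\le\Delta\omega$ give $\nu(y)\le g+2\theta\omega$. Combining these with $\nu(y)\le1-\omega$, every policy satisfies
$$g\le2\omega+\tfrac1{48},\qquad g\le1-\omega+\tfrac1{48},\qquad\text{and hence}\qquad g\le\tfrac{11}{16}.\tag{5}$$

**Optimal value.** Consider the policy that plays $0$ at $y$ and $1$ elsewhere. It has $f=p\,\nu(x)+(1-p)\omega$ and $g=(1-\theta)\nu(y)$. Then (4) gives
$$(t+\theta+p)\,\omega\ge\tfrac34p\,\nu(x),\qquad(t+\theta)\,\nu(y)\ge\theta\omega .$$
So $\omega\ge\nu(x)/4$ and $\nu(y)\ge\omega/2$, which imply $\nu(y)\ge1/11$. Thus $(1-\gamma)V^\star(x)\ge1/12$.

Next let $G=V^\star(y)-V^\star(x)$. Playing $0$ at $y$ and using (5),
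$$\big(1-\gamma(1-\theta)\big)G\ge1-\theta-(1-\gamma)V^\star(x)\ge\tfrac14 .$$
Hence $G\ge1/(8\theta)$. At $z_j$, every action $a\notin\{0,\sigma_j\}$ has $V^\star-Q^\star\ge\gamma\Delta G\ge c\eta$.

**Loss.** Let $\pi$ have score at most $7/8$. If $g<1/24$, its loss at $x$ is at least $H/24$.

Otherwise (5) gives $\omega\ge1/96$. The pairs $(z_j,a)$ with $a\notin\{0,\sigma_j\}$ then have total mass at least $\omega/8-\omega_0\ge2^{-11}$. By (3), the loss at $x$ is at least $c\eta H$. Since $\rho(x)\ge1/4$, the proof is complete. ∎

## Appendix B. Supporting Lemmas for the Upper Bounds

### B.1 Proof of Lemma 1

With $m=\inf V$, we can write
$$\mathsf L_{i,\tau}(V)=\sup_{w\ge m}\ \min_k\Big\{\frac{m+\sum_{s'\in\text{group }k}V(s')\wedge w}{n_{ik}+1}-\tau(w-m)\Big\}.$$
The expression in braces is nondecreasing in $V$ and in $m$. It is at most $w$, and it equals $m$ at $w=m$.

Let $V\le V'$. The terms with $w\ge\inf V'$ do not decrease when $V$ is replaced by $V'$. The remaining terms are at most $\inf V'\le\mathsf L_{i,\tau}(V')$. So $\mathsf L_{i,\tau}$ is monotone. It commutes with adding constants, so it is 1-Lipschitz and lies between $\inf V$ and $\sup V$.

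Thus $\hat T$ is a $\gamma$-contraction that preserves $[0,H]$-valued functions. Each $\hat TV$ takes finitely many values because there are finitely many pairs $(i,\tau)$. ∎

### B.2 Proof of Lemma 2

Write $\beta=\beta(x,y)$. Let $p$ be the smallest power of two that is at least $\beta\vee(2\mathsf o(s,x)\wedge1)$, and define $q$ in the same way from $y$. Then double $p$ until $pq\ge\beta$. This ends with $p\le1$ because $q\ge\beta$. The result satisfies
$$pq\le2\beta\vee16\,\mathsf o(s,x)\mathsf o(s,y).$$

Let $U(s)$ be the cell of scale $\eta pq\ge2^{-J}$ that contains $s$. Its center is within $(p\wedge q)/2$ of $s$, so it lies in $R_{x,y}(p,q)$.

There are at most $J^2$ admissible dyadic pairs, and each contributes at most $\mathcal N(R_{x,y}(p,q),\eta pq)$ centers. Both counts now follow from Definition 1. ∎

### B.3 A Drift Inequality

Write $P_s=\mathcal P(\cdot|s,\pi^\star(s))$. For $V:\mathcal S\to[0,H]$ and $W=V-\inf V$, define
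$$e_V(s)=\big(r(s,\pi^\star(s))+\gamma P_s(V)-V(s)\big)_+,\qquad\Gamma_V(s)=\int\frac{(W(s')-W(s))^2}{1+(W(s')\vee W(s))}\,P_s(ds').$$

**Lemma 5.** *For any initial distribution $\rho'$ and $\nu=\nu^{\pi^\star}_{\rho'}$:*

*(a) $V^\star(\rho')-V(\rho')\le H\nu(e_V)$;*

*(b) $\nu(\Gamma_V)\le2\Lambda(2+\nu(e_V))$;*

*(c) $P_s\big((W(s)/2-W)_+\big)\le4\Gamma_V(s)+1$ for every $s$.*

*Proof.* Part (a) follows by telescoping along $\pi^\star$.

For (b), let $\psi$ have derivative $\psi'(w)=\log\frac{1+H}{1+w}$, which lies in $[0,\Lambda]$ on $[0,H]$. Since $\psi''(w)=-1/(1+w)$,
$$\psi(w')\le\psi(w)+\psi'(w)(w'-w)-\frac{(w'-w)^2}{2(1+(w\vee w'))}.$$
We also have $P_s(W)-W(s)\le1+e_V(s)$. Therefore
$$\tfrac12\Gamma_V(s)\le\psi(W(s))-P_s(\psi\circ W)+\Lambda(1+e_V(s)).$$
Now integrate against $\nu=(1-\gamma)\rho'+\gamma\nu P$. The first two terms contribute $(1-\gamma)(\rho'-\nu P)(\psi\circ W)\le\Lambda$.

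Part (c) is trivial if $W(s)<1$. Otherwise it follows because $(w-w')^2/(1+w)\ge(w/2-w')/4$ whenever $w\ge1$ and $w'\le w/2$. ∎

### B.4 Concentration

Condition on the earlier rounds, if any, and on the test and group to which each sample belongs. The samples are then independent. The next states of test $i=(U,a)$ have a common law $\bar P_i$, which is a mixture of the laws $\mathcal P(\cdot|s,a)$ with $s\in U$. For a test without data, take any such mixture.

Put $\xi_i=2K/(1+\min_kn_{ik})$. From now on, $W=\hat V-\min\hat V$ and $S=\max W$.

We use the following case of Theorem 1 of Feige (2006). If $X_1,\dots,X_n$ are independent and nonnegative with mean one, then $\mathbb P(\sum_jX_j<n+1)\ge1/13$.

**Lemma 6.** *With probability at least $1-\delta/(4J)$, for all tests $i$, all $u\in[0,H]$ and $f=W\wedge u$,*
$$\bar P_i(f)-\sqrt{\xi_i\operatorname{Var}_{\bar P_i}(f)}-\xi_iu-6\eta\ \le\ \mathsf m_i(f)\ \le\ \bar P_i(f)+6\eta .\tag{6}$$

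*Proof.* First let $f:\mathcal S\to[0,u]$ be fixed. By Feige's inequality, $\mathsf m_i(f)>\bar P_i(f)$ has probability at most $(12/13)^K$. By Bernstein's inequality in each group, the lower bound without the term $6\eta$ fails with probability at most $Ke^{-K}$. These two probabilities sum to at most $2e^{-K/13}$.

For $z\in[0,H]^{\mathcal T}$, replace each $\hat q_{i,\tau}(\cdot)$ in $\hat T$ by the constant $z_\tau$, and let $V^{i,z}$ be the resulting fixed point. It is independent of the data of test $i$. By Lemma 1, the difference $\mathcal E=\|V^{i,z}-V^{i,z'}\|_\infty$ satisfies $\mathcal E\le\|z-z'\|_\infty\vee\gamma\mathcal E$, so $\mathcal E\le\|z-z'\|_\infty$. Moreover, $\hat V=V^{i,z}$ for $z_\tau=\hat q_{i,\tau}(\hat V)$.

Apply the fixed-function bounds to $(V^{i,z}-\min V^{i,z})\wedge u$, for all tests and all $z,u$ on a grid of spacing $\eta$. The choice of $K$ covers the union bound.

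Rounding $z$ and $u$ down to the grid changes $f$ by at most $2\eta$ in supremum norm. The mean, the standard deviation and $\mathsf m_i$ are 1-Lipschitz in that norm. This proves (6) when $\xi_i\le1$. When $\xi_i>1$, the lower bound is trivial and the upper bound follows in the same way. ∎

**Lemma 7.** *Assume (6). Then $\hat V\le V^{\hat\pi}+6\eta H$.*

*Moreover, let $U(s)$ be as in Lemma 2, for any anchors, and let $\xi(s)$ be the value of $\xi_i$ for the test $i=(U(s),\pi^\star(s))$. Then for every $\rho'$ and $\nu=\nu_{\rho'}^{\pi^\star}$,*
$$\nu(e_{\hat V})\le C\eta\Lambda+12(1+S)\,\nu(h+\xi/\eta).$$

*Proof.* Let $i=(U,a)$ and $s\in D_{i,\tau}$. Then $(r_i-\ell\tau)_+\le r(s,a)$, and $\mathcal P(\cdot|s,a)$ is within $\tau$ of $\bar P_i$ in total variation. So for $u\le S$,
$$\mathcal P(W|s,a)\ge\bar P_i(W\wedge u)-\tau u\ge\mathsf m_i(W\wedge u)-\tau u-6\eta .$$
Values $u>S$ do not increase the supremum in $\mathsf L_{i,\tau}(\hat V)$. Hence $\hat V(s)\le r(s,\hat\pi(s))+\gamma\mathcal P(\hat V|s,\hat\pi(s))+6\eta$. Iterating gives the first claim.

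For the second claim, use the test $i=(U(s),\pi^\star(s))$ with $\tau=2h(s)$ and $u=S$. We drop the argument $s$ from $h$ and $\xi$. Three estimates hold:

- $(r_i-\ell\tau)_+\ge r(s,\pi^\star(s))-4\ell h-\xi$, where the term $\xi$ covers a test without data;
- $\bar P_i(W)\ge P_s(W)-2hS$;
- $\operatorname{Var}_{\bar P_i}(W)\le\bar P_i\big((W-W(s))^2\big)\le(1+S)(\Gamma_{\hat V}(s)+2hS)$.

Insert them into (6) and use $\sqrt{ab}\le\eta a+b/\eta$. This gives
$$e_{\hat V}(s)\le4\ell h+6\eta+6hS+\eta\,\Gamma_{\hat V}(s)+2\xi(1+S)/\eta .$$
Integrate, and apply $h\le\eta$ and Lemma 5(b). Since $\eta\Lambda\le1/4$, the term $2\eta\Lambda\,\nu(e_{\hat V})$ can be absorbed on the left. ∎

## Appendix C. Proofs for Sample Complexity

### C.1 Proof of Theorem 2

By Lemma 2, each round uses at most $2AK^2J^2\Phi(\eta)/\eta^2$ samples. Assume (6) holds in all $J$ rounds, which has probability at least $1-\delta$.

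Fix a round. Let $E$ be the maximum of $1$ and the supremum-norm error of the previous estimate. Let $E'=\|\hat V-V^\star\|_\infty$ be the new error. Put $W^\star=V^\star-\min V^\star$ and $S^\star=\max W^\star$. The anchors satisfy $W^\star(x)\le2E$ and $W^\star(y)\ge S^\star-2E$.

**Step 1: Overlap with $y$.** Playing $\pi^\star(y)$ at $s$ gives $V^\star(s)\ge V^\star(y)-1-\mathsf d(s,y)S^\star$. Hence
$$\mathsf o(s,y)S^\star\le W^\star(s)+3E.$$
Taking $s=x$, and using $(1-\gamma)S^\star\le1$, we get $\beta(x,y)S^\star\le5E$.

**Step 2: Overlap with $x$.** Every action satisfies $\mathcal P(W^\star|x,a)\le W^\star(x)+1\le3E$. By Assumption 1, for every $u\ge0$,
$$P_s\big((u-W^\star)_+\big)\ge\mathsf o(s,x)\,u-3E.$$
With $u=W^\star(s)/2$, Lemma 5(c) gives $\mathsf o(s,x)W^\star(s)\le C(\Gamma_{V^\star}(s)+E)$. Together with Step 1 and Lemma 2,
$$h(s)S^\star\le C\eta\big(\Gamma_{V^\star}(s)+E\big).$$

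**Step 3: Contraction of the error.** We have $\xi\le2\eta h$ and $S\le S^\star+2E'$. Since $e_{V^\star}=0$, Lemma 5(b) gives $\nu(\Gamma_{V^\star})\le4\Lambda$. Lemma 7 then yields $\nu(e_{\hat V})\le C\eta(\Lambda+E+E')$ for every initial state.

By Lemma 5(a) and the bound $\hat V\le V^\star+6\eta H$,
$$E'\le CH\eta(\Lambda+E+E')\le\tfrac\epsilon3(E+E').$$
Thus $E'\le\epsilon E/2$.

Initially $E\le H$, so $E=1$ after $\lceil\log_2H\rceil\le J-1$ rounds. The last round therefore has $E'\le\epsilon/2$, and $V^{\hat\pi}\ge\hat V-6\eta H\ge V^\star-\epsilon$. ∎

### C.2 Proof of Theorem 3

The algorithm uses $JKn$ samples. Each $n_{ik}$ is binomial with mean $n\rho(U)/A$. If this mean is at least $8K$, then $n_{ik}$ is at least half of it with probability $1-e^{-K}$. So with probability at least $1-\delta$, both (6) and
$$\xi_i\le\frac{16K^2A}{n\rho(U)}\qquad\text{for all }i=(U,a)\tag{7}$$
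hold. For means below $8K$, (7) is automatic. The rest of the proof is deterministic.

Let $x$ minimize and $y$ maximize $\hat V$. Take $U(s)$ and $h(s)$ from Lemma 2 for these anchors. Write $G_i(\tau)=\mathsf L_{i,\tau}(\hat V)-\min\hat V$. We use two facts.

- If $s\in D_{i,\tau}$, then $\hat V(s)\ge\gamma\mathsf L_{i,\tau}(\hat V)$, so $W(s)\ge G_i(\tau)-1$.
- Every $\tau'\in[0,1]$ can be *rounded up* to some $\tau\in\mathcal T$ with $\tau\ge\tau'$ and $1-\tau\ge(1-\tau')/2-2^{-J}$. Here $2^{-J}S\le1$.

**Step 1: Overlap with $y$.** Let $(i,\tau_0)$ attain the maximum in $\hat T\hat V(y)$. Then $S-1\le G_i(\tau_0)\le(1-\tau_0)S$, so $\tau_0S\le1$.

Given $s$, round $1\wedge(\tau_0+\mathsf d(s,y))$ up to $\tau$. Then $s\in D_{i,\tau}$ and $G_i(\tau)\ge G_i(\tau_0)-\tau S$. Hence $W(s)\ge(1-\tau)S-2$, which gives
$$\mathsf o(s,y)S\le2W(s)+7.\tag{8}$$
Taking $s=x$, we get $\beta(x,y)S\le7$.

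**Step 2: Overlap with $x$.** Let $i=(U(s),\pi^\star(s))$, and round $1\wedge(\mathsf d(s,x)+2h)$ up to $\tau$. Then $x\in D_{i,\tau}$, so $G_i(\tau)\le1$. In other words, $\mathsf m_i(W\wedge u)\le\tau u+1$ for all $u\ge0$.

Fix $u\le S$ and put $M=\bar P_i((u-W)_+)$. Then $\bar P_i(W\wedge u)=u-M$ and $\operatorname{Var}_{\bar P_i}(W\wedge u)\le uM$. So (6) gives $(1-\tau)u\le2M+2\xi u+2$. Since $M\le P_s((u-W)_+)+2hu$,
$$\mathsf o(s,x)\,u\le4P_s\big((u-W)_+\big)+10hu+4\xi u+6 .$$
Take $u=W(s)/2$ and apply Lemma 5(c), (8) and Lemma 2. This gives $hS\le C\eta(\Gamma_{\hat V}(s)+1+hS+\xi S)$. Because $\eta$ is small,
$$hS\le C\eta\big(\Gamma_{\hat V}(s)+1+\xi S\big).\tag{9}$$

**Step 3: Integration.** Let $\nu=\nu_\rho^{\pi^\star}\le\kappa\rho$. By (7), each active cell contributes at most $16\kappa AK^2/n$ to $\nu(\xi)$. Lemma 2 and the bound $(1+S)\beta(x,y)\le8$ then give
$$(1+S)\,\nu(\xi)\le128\eta^2.$$

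Combining this with (9), Lemma 7 and Lemma 5(b), we obtain $\nu(e_{\hat V})\le C\eta\Lambda(1+\nu(e_{\hat V}))$. Hence $\nu(e_{\hat V})\le C\eta\Lambda$. Finally, by Lemmas 5(a) and 7,
$$V^\star(\rho)-V^{\hat\pi}(\rho)\le H\big(\nu(e_{\hat V})+6\eta\big)\le\epsilon .\qquad∎$$

## Appendix D. Proofs for Manifolds

In this appendix, implicit constants may depend on the parameters listed in Theorem 4.

### D.1 Proof of Theorem 4

Define $v_\lambda$ as in Definition 2, with $\mathsf o$ in place of $\mathsf o_\circ$ and with an empty supremum equal to $0$. Both profiles are nondecreasing, and we extend them by $\operatorname{vol}(\mathcal S)$ for $t>1$. For $k\ge1$,
$$kpq\wedge1\ \le\ (kp\wedge1)(kq\wedge1)\ \le\ k^2pq .$$
So multiplying all three overlap thresholds by $k$ changes the argument of a profile by at most a factor $k^2$.

An open $\mathsf d$-ball of radius $h\le1$ has volume of order $h^{d/\alpha}$. Take a maximal $h$-separated subset of $R_{x,y}(p,q)$, with $h\le pq$. The balls of radius $h$ around its points cover the region. The balls of radius $h/2$ are disjoint and lie in $R_{x,y}(2p\wedge1,2q\wedge1)$.

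Let $1/B=(1-\lambda)\vee(1-\gamma)$, which is the minimum of $\beta$. We obtain
$$\sup_{1/H\le t\le1}\frac{v_\lambda(t)}{t^{d/\alpha+1}}\ \lesssim\ \eta^{d/\alpha}\Phi(\eta)\ \le\ \eta^{d/\alpha}\Phi^+(\eta)\ \lesssim\ B\sup_{1/B\le t\le1}\frac{v_\lambda(4t)}{t^{d/\alpha}}.\tag{10}$$

(a) If $\lambda<1$ is fixed, then $B$ is bounded. Both ends of (10) are of constant order; on the left, take $p=q=1$.

(b) If $\lambda>1$, take a diametral pair and $(p,q)=(1,t)$. The region contains a fixed neighborhood of $x$, so $v_\lambda\asymp1$. Both ends of (10) are of order $H^{d/\alpha+1}$.

(c) If $\lambda\le1$, then $\alpha\mathsf o_\circ\le\mathsf o\le\mathsf o_\circ+1-\lambda$. Hence $v_\lambda(t)\le v(t/\alpha^2)$ for all $t$, and $v_\lambda(4t)\ge v(t)$ for $t\ge1-\lambda$. Proposition 1(a) gives $\chi\le d\le d/\alpha$. So the right end of (10) is $O(B^{d/\alpha+1-\chi})$. The left end attains this order at $t=1\wedge4/B$.

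In all three cases, $\Phi(\eta)\asymp\Phi^+(\eta)\asymp F\eta^{-d/\alpha}$. Now apply Theorem 1 with $\eta\asymp\epsilon/H$, together with Theorems 2 and 3. ∎

### D.2 Proof of Proposition 1

(a) For a diametral pair and $(p,q)=(1,t)$, the region contains a ball of radius $t\operatorname{diam}(\mathcal S)$ around $x$. This gives $v(t)\gtrsim t^d$.

The set $\{\mathsf o_\circ(\cdot,x)\le p\}$ lies in the image under $\exp_x$ of a Euclidean shell of thickness $p\operatorname{diam}(\mathcal S)$. By compactness the Jacobian is uniformly bounded there, so the set has volume $O(p)$. Since $p\wedge q\le\sqrt t$, we get $v(t)\lesssim\sqrt t$.

(b), (c) We first show that on spheres and flat tori,
$$\operatorname{vol}\{\mathsf o_\circ(\cdot,x)\le p\}\lesssim p^d.\tag{11}$$
On the sphere, this set is a ball around $-x$.

On a torus, take $x=0$ and represent $s$ in the Voronoi polytope of the lattice, so that $d_{\mathcal S}(s,0)=|s|$. Write $s=\sum_jw_je_j$ as a convex combination of the vertices. Then
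$$\operatorname{diam}^2-|s|^2=\sum_jw_j\big(\operatorname{diam}^2-|e_j|^2\big)+\sum_{j<k}w_jw_k|e_j-e_k|^2 .$$
All terms are nonnegative. If the left side is $O(p)$, the last sum forces the largest weight to be $1-O(p)$. So $s$ is within $O(p)$ of a vertex, which proves (11).

By (11), $v(t)\lesssim t^{d/2}$. If $x,y,z$ are pairwise diametral, take $p=q=\sqrt t$. The region then contains a ball of radius $\sqrt t\operatorname{diam}(\mathcal S)$ around $z$, so $\chi=d/2$.

Suppose there is no such triple, as on the sphere. By compactness, the largest of the three pairwise overlaps of any triple is at least some $c_1>0$. A nonempty region then requires $p\vee q\ge c_1$, so $p\wedge q\le t/c_1$. Together with (11) and part (a), this gives $\chi=d$.

On projective space, $\mathsf o_\circ(s,x)=\frac2\pi\arcsin|\langle s,x\rangle|$. For $t\le1/2$, the lines $x$ and $y$ make an angle of at least $\pi/4$. The region is then the intersection of two transversal equatorial bands with widths of order $p$ and $q$. For $d\ge2$ its volume is of order $pq$, so $\chi=1$. ∎
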